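\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Prob}{\mathsf{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A Short Proof of the Stationary Distribution\\
of the Generalized LRU-MRU Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$RU cache responds to a miss by evicting its $k^{\rm th}$ most
recently used object. The extreme cases are Most Recently Used (MRU)
and Least Recently Used (LRU) eviction. Kesidis gave a closed form for
its stationary distribution under independent Poisson demands. We
prove this formula, with a misprinted summation range corrected, for
all $k$ at once and without balance equations. The proof rests on one
observation: a query applies the same transposition, or none, to the
cache content and to the set of the $k$ most recently queried objects.
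It also follows that, under the same demand model, the range of the
hit probabilities is nondecreasing in $k$.
\end{abstract}

\section{Introduction}

A cache keeps a few objects from a large collection close to the users
who query them. When it is full and an absent object is queried, an
eviction policy decides which object makes room. Least Recently Used
(LRU) eviction removes the object that has gone longest without a
query, and Most Recently Used (MRU) eviction removes the one queried
last.

For independent queries, the stationary law of an LRU cache is due to
King \cite{King}, and that of the complete move-to-front list to
Hendricks \cite{Hendricks}. Both can be read off by sorting the
objects according to the times since their last queries, which are
independent exponentials when the demands are Poisson. We borrow this
standard device; see Fill and Holst \cite{FH} and, for a recent use,
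\cite{Long}.

Kesidis \cite[Theorem 3.1]{Kesidis} found the stationary law for MRU.
His proof substitutes the formula into the full balance equations,
reduces them to an identity for a sum of products, and establishes
that identity by an auxiliary sampling experiment. He then states the
law for ``$k^{\rm th}$ Recently Used'' ($k$RU) eviction, which
includes LRU and MRU, without a separate proof
\cite[Corollary 4.1]{Kesidis}. We know of no other proof of the MRU or
$k$RU formula. Kesidis also observes, from the finished MRU formula,
that the objects below the first rank form a uniformly random set.

A related uniformity is known in the LRU stack model, where the
recency ranks of the queried objects are independent, rather than the
objects themselves. There $k$RU is a special case of the $K$-$L$
policies of Wood, Fernandez and Lang \cite{WFL}, under which the
objects of recency ranks $K+1,\dots,L$ are equally likely to be
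cached; see also \cite{SKW,BV}.

In this paper, uniformity is proved first and the formula is deduced
from it. We show that every single query preserves uniformity, because
it merely exchanges the names of two objects. This step does not
involve the demand rates, and it replaces both the balance equations
and the identity. Section \ref{sec:back} describes the model, and
Section \ref{sec:main} contains the whole proof, including uniqueness.
Section \ref{sec:hit} gives consequences for hit probabilities, and
Section \ref{sec:num} checks a small example. A summary follows.

\section{Background}\label{sec:back}

\subsection{Markov model of $k$RU eviction}

Fix integers $1\le k\le B<N$. The objects are $1,\dots,N$, and the
cache holds $B$ of them. Under the Independent Reference Model (IRM),
the queries for the different objects form independent Poisson
processes with rates $\lambda_n>0$. Write
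$\lambda(U)=\sum_{n\in U}\lambda_n$ and
$\Lambda=\sum_{n=1}^N\lambda_n$.

The state space $\Rcal$ consists of the lists $r=(r(1),\dots,r(B))$ of
distinct objects. We call $j$ the \emph{rank} of $r(j)$, and the
unordered set of entries the \emph{content} of the cache. A query for
$n$
\begin{itemize}
\item moves $n$ to the front if $n\in r$ (a hit);
\item deletes $r(k)$ and puts $n$ at the front if $n\notin r$ (a miss).
\end{itemize}
The other entries keep their relative order. MRU is the case $k=1$ and
LRU is the case $k=B$.

\subsection{Ages of objects}\label{sec:ages}

Let the query processes run over the whole real line. The \emph{age}
of an object at time $t$, whether or not it is cached, is the time
since its last query. Almost surely no two queries coincide, so the
ages are always distinct. A query makes its object the youngest and
does not change the relative order of the others.

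At a fixed time, the ages $a_n$ are independent exponentials with
rates $\lambda_n$. We need only the usual memoryless property of such
variables: $n\in U$ is the youngest member of $U$ with probability
$\lambda_n/\lambda(U)$, and given this event, the differences
$a_m-a_n$, $m\in U\setminus\{n\}$, are again independent exponentials
with rates $\lambda_m$. Applying it repeatedly gives
\begin{equation}\label{race}
\Prob(n_j\text{ is the youngest in }U_j\text{ for all }j)
=\prod_j\frac{\lambda_{n_j}}{\lambda(U_j)}
\end{equation}
whenever $n_j\in U_j$ and $U_{j+1}\subseteq U_j\setminus\{n_j\}$.

\section{$k$RU stationary invariant distribution}\label{sec:main}

\begin{theorem}\label{thm:main}
Under the IRM with positive rates and $1\le k\le B<N$, the $k$RU chain
has exactly one invariant distribution on $\Rcal$, namely
\begin{equation}\label{pi}
\pi(r)=\frac{1}{\binom{N-k}{B-k}}\;
\prod_{j=1}^{k}\frac{\lambda_{r(j)}}{\Lambda-\sum_{i=1}^{j-1}\lambda_{r(i)}}\;
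\prod_{j=k+1}^{B}\frac{\lambda_{r(j)}}{\sum_{i=j}^{B}\lambda_{r(i)}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Y$ be the current set of the $k$ youngest objects and $C$ the
current content of the cache. At time $0$, fill the cache with $Y$ and
$B-k$ other objects chosen uniformly at random, and rank them youngest
first. This state is independent of later queries, so the cache then
evolves as the $k$RU chain. We claim that at every time $t\ge0$,
\begin{quote}
$(*)$\quad the cache is ranked by age and, conditionally on all the
queries, $C$ is uniform among the $\binom{N-k}{B-k}$ sets of size $B$
that contain $Y$.
\end{quote}
This holds at time $0$. Suppose it holds just before a query for $n$.
The ranking by age persists, since $n$ goes to the front. If $n\in Y$,
neither $Y$ nor $C$ changes. If $n\notin Y$, let $m$ be the oldest
member of $Y$, which has rank $k$ in the cache, and let $\tau$ be the
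transposition of $m$ and $n$. Then $Y$ becomes $\tau(Y)$. Also $C$
becomes $\tau(C)$: on a miss $n$ replaces $m$, and on a hit $C$
contains both and is unchanged. Now $\tau$ is determined by the
queries alone, and it maps the $B$-sets containing $Y$ bijectively
onto those containing $\tau(Y)$. This proves $(*)$.

By $(*)$, given the queries, the state at time $t$ is $r$ with
probability $\binom{N-k}{B-k}^{-1}$ if $r$ is sorted by age and begins
with the $k$ youngest objects, and with probability $0$ otherwise.
This condition says exactly that each $r(j)$ is the youngest in
\[
U_j=\begin{cases}
\{1,\dots,N\}\setminus\{r(1),\dots,r(j-1)\} & \text{if } j\le k,\\
\{r(j),\dots,r(B)\} & \text{if } j>k.
\end{cases}
\]
By (\ref{race}), the state therefore has law (\ref{pi}) at every
$t\ge0$. So $\pi$ is an invariant distribution.

For uniqueness, we reach any $r\in\Rcal$ from any state. If some
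$n\in r$ is uncached, then some $m\notin r$ is cached. Querying $m$,
then $k-1$ other cached objects, then $n$, replaces $m$ by $n$. Repeat
until the content is that of $r$, and then query $r(B),\dots,r(1)$.
Thus the chain is irreducible.
\end{proof}

For $k=B$, (\ref{pi}) is King's formula. For $k=1$ it is the MRU
formula of \cite[Theorem 3.1]{Kesidis}, because
\[
\sum_{i=j}^B\lambda_{r(i)}
=\Lambda-\sum_{i=1}^{j-1}\lambda_{r(i)}-\sum_{n\notin r}\lambda_n
\]
and the factor $j=B$ of the second product, when present, equals $1$.
For general $k$ it is \cite[Corollary 4.1]{Kesidis}, except that the
first product is printed there with $\sum_{i=2}^{j}$ in place of
$\sum_{i=1}^{j-1}$. The printed range is a slip: it disagrees with
King's formula, and Section \ref{sec:num} shows that it need not give
an invariant distribution.

\section{Cache-hit probabilities}\label{sec:hit}

Keep the assumptions of Theorem \ref{thm:main}. Let $h_n$ be the
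stationary probability that object $n$ is cached. Since the demands
are Poisson, this is also its hit probability. Let $D_n$ be the
position of $n$ when all $N$ objects are sorted youngest first. By
$(*)$, an object outside $Y$ is uncached with conditional probability
$(N-B)/(N-k)$, so
\begin{equation}\label{hit}
1-h_n=\frac{N-B}{N-k}\,\Prob(D_n>k).
\end{equation}
This is the IRM counterpart of the stack-model result in
\cite{WFL,SKW}. Note that $\Prob(D_n>k)$ is the miss probability of
$n$ in an LRU cache of size $k$. For MRU, (\ref{hit}) reads
\[
h_n=\frac{B-1}{N-1}+\frac{N-B}{N-1}\cdot\frac{\lambda_n}{\Lambda}.
\]

On numerical evidence, Kesidis conjectured that for Zipf rates the
range of the $h_n$ is wider under LRU than under MRU, and wider still
under the CLIMB policy. The first comparison, as a weak inequality,
follows from (\ref{hit}) for all positive rates. We do not address the
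second.

\begin{corollary}
Under the IRM with fixed $N>B$ and fixed positive rates, the range
$\max_n h_n-\min_n h_n$ for $k$RU is nondecreasing in
$k\in\{1,\dots,B\}$.
\end{corollary}

\begin{proof}
Number the objects so that $\lambda_1\ge\dots\ge\lambda_N$. By
(\ref{race}), the complete order by age is $\sigma$ with probability
\[
\frac{\lambda_1\cdots\lambda_N}
{\prod_{j=1}^N\sum_{i=j}^N\lambda_{\sigma(i)}}.
\]
Exchanging two objects so that the one with the larger rate comes
earlier increases none of the sums, so it does not decrease this
probability. Exchanging objects $m<n$ gives
$\Prob(D_m\le k<D_n)\ge\Prob(D_n\le k<D_m)$, and hence
$h_1\ge\dots\ge h_N$ by (\ref{hit}). Exchanging positions $j$ and
$j+1$ shows that $\Prob(D_1=j)$ is nonincreasing in $j$ and
$\Prob(D_N=j)$ is nondecreasing in $j$.

By (\ref{hit}), $(1-h_n)/(N-B)$ is the average of $\Prob(D_n=j)$ over
$j=k+1,\dots,N$. Raising $k$ by one removes a largest term from this
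average when $n=1$, and a smallest term when $n=N$. So $h_1$ cannot
decrease and $h_N$ cannot increase.
\end{proof}

\section{A numerical check for small $N,B$}\label{sec:num}

Take $N=4$, $B=3$, $k=2$ and $\lambda_n=n$. The state $(1,2,3)$ is
left at rate $9$. It is entered at rate $1$ from each of $(2,1,3)$ and
$(2,3,1)$ by a hit, and from $(2,4,3)$ by a miss. Formula (\ref{pi})
gives $\pi(a,b,c)=ab/(20(10-a))$, and the two flows agree:
\[
9\cdot\frac1{90}=\frac1{80}+\frac3{80}+\frac4{80}.
\]
The summation range printed in \cite{Kesidis} gives $ab/(20(10-b))$
instead, for which the outflow is $9/80$ and the inflow is $38/315$.
So the correction is necessary.

\section{Summary}

Under the IRM, a stationary $k$RU cache holds the $k$ youngest objects
and a uniform sample of $B-k$ others, all ranked by age. Each query
preserves this description because it acts on the content by at most
one transposition. The stationary distribution is therefore the
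probability of one ordering event for independent exponentials,
divided by a binomial coefficient. The same description expresses the
$k$RU hit probabilities through those of LRU and shows that their
range is nondecreasing in $k$.

\end{document}
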